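# The Computational Price of Hidden Variables in Multivariate Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of $m$ responses on $p$ features, $s$ of which are relevant, in the presence of an unknown number $K$ of hidden variables. Bing, Ning and Xu identified the part $\Theta$ of the coefficient matrix that the hidden variables cannot explain. When $p$ exceeds the sample size $n$, their guarantees need weak confounding and $n\gg sK+K^2$.

We show that, up to logarithms, $s\sqrt K+K$ observations suffice in polynomial time, however large the confounding bias. Our procedure finds $K$ exactly and estimates $\Theta$ at the oracle rate, up to a factor that is bounded when $\Theta$ is no larger than the hidden effects. Apart from a restricted eigenvalue condition, the hidden variables may depend on the features arbitrarily. More generally, $s\sqrt{K/t}+K$ observations suffice in time $p^{O(t)}$, which reaches $s+K$ at $t=s\wedge K$.

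Under the bipartite planted clique conjecture, the exponents in $s\sqrt K$ cannot be improved in polynomial time, even without confounding. An unconditional lower bound for low-degree polynomials matches the term $s\sqrt{K/t}$. The upper bounds extend to heteroscedastic and correlated errors when the hidden effects are stronger.

## 1. Introduction

Unmeasured variables can bias a regression of many responses on many features. If they act on the responses through a few directions, the remaining directions are free of this bias. This observation is formalized by the model
$$\mathsf y=\Psi^T\mathsf x+B^T\mathsf z+\mathsf e. \tag{1.1}$$
Here $\mathsf y\in\mathbb R^m$ and $\mathsf x\in\mathbb R^p$ are observed, $\mathsf z\in\mathbb R^K$ is hidden and may depend on $\mathsf x$, and $\mathsf e$ is independent noise. The matrix $B$ has unknown rank $K$, with $1\le K<m$, and $\Psi$ has at most $s$ nonzero rows. In genomics, $\mathsf z$ collects batch effects and other unwanted variation. In structural equation models, it collects latent confounders or mediators.

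Let $P_B$ be the projection onto the row space of $B$. Bing, Ning and Xu [3] showed that $\Psi$ is not identifiable, whereas $\Theta=\Psi P_B^\perp$ is. An oracle who knows $B$ can project the responses and apply the group lasso. With about $s\log p$ observations, this gives the Frobenius error
$$\tau\sqrt{s(m+\log p)/n}, \tag{1.2}$$
where $\tau$ is the noise level [19]. The HIVE estimator of [3] was designed to match this oracle. We ask how many observations an efficient procedure needs to do so, when $B$ and $K$ are unknown and the confounding is not small.

### 1.1. Our contributions

**Estimation of $K$ and $\Theta$.** We give a procedure that never estimates the regression of $\mathsf y$ on all of $\mathsf x$. It removes features from the responses until only $K$ large singular values remain. Its central component is a *probe*, which measures how much of a feature's association with the responses lies in the unknown unconfounded directions.

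**Statistical guarantees.** Theorem 4 shows that the procedure recovers $K$ and attains (1.2) when $\Theta$ is no larger than the hidden effects. It allows any rank of $\Theta$ and any condition number of $B$, and it assumes no model linking $\mathsf z$ to $\mathsf x$. For sub-Gaussian designs, the sample sizes are as follows, up to logarithms.

| Running time | Sufficient sample size | Lower bound for the first term |
|---|---|---|
| polynomial | $s\sqrt K+K$ | bipartite planted clique (Theorem 6) |
| $p^{O(t)}$, $1\le t\le s\wedge K$ | $s\sqrt{K/t}+K$ | polynomials of degree $t$ (Theorem 7) |
| $p^{O(s\wedge K)}$ | $s+K$ | |

**Computational limits.** Let $K=s^\alpha$ with $0<\alpha<2$. Under the planted clique hypothesis of Section 3.3, the sample size exponent for consistent estimation in polynomial time is exactly $1+\alpha/2$. Without a time constraint, any exponent above $1\vee\alpha$ suffices. The hard instances have $\mathsf z$ independent of $\mathsf x$. Thus the number of hidden variables raises the exponent, and their dependence on the features raises it no further.

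### 1.2. Related literature

The closest work is [3]. Its bound for estimating $P_B$ (Corollary 8 there) is at least of order $sK/n+K/\sqrt n$. When $p\ge n$, that bound vanishes only if the confounding bias in the regression of $\mathsf y$ on $\mathsf x$ has squared Frobenius norm $o(m)$. Its rule for selecting $K$ is shown not to underestimate. The inference procedure of [2] fixes $K$ and assumes that the full regression can be estimated consistently. The theory of surrogate variable analysis [18, 21, 25] treats small $p$, and spectral deconfounding [6] needs the coefficient bias to be small.

Our hard instances are canonical correlation models with one sparse side. Computational barriers for sparse canonical correlation analysis appear in [12, 17], and for regression with latent structure in the features in [14]. Our lower bounds use standard tools from [4, 16, 20]. The main work lies in the upper bound, where confounding creates $K$ further canonical directions that may be strong and need not be sparse.

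The problem also resembles finding a sparse vector in a subspace [1, 9, 13], with the features acting as an overcomplete dictionary. Several ingredients of our procedure have precedents.

- Selection by leverage is rank-aware pursuit [8], and our potential argument is in the spirit of [7].
- Restarting an iteration from every coordinate, with an enlarged support and fresh data, is used for sparse PCA in [15]. That method needs about $s^2$ samples.
- Enumerating blocks of coordinates trades time for samples in sparse PCA [10].
- We use Gaussian cloning [5], the description length argument of [11], and a compensated Dantzig selector [23].

The improvement to $s\sqrt K$ comes from combining leverage selection with the probe, as explained in Remark 1.

### 1.3. Outline

Section 2 treats identifiability and describes the procedure. Section 3 states the upper and lower bounds, and Section 4 covers more general errors. The proofs are in the appendices.

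### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_{1,2}$ for the sum of the row norms. The pseudoinverse is $A^+$. The projection onto a subspace $\mathcal Q$ is $P_{\mathcal Q}$, and $P^\perp=I-P$.

The $j$th column of the design is $X_j$, and $\Pi_T^\perp$ projects onto the orthogonal complement of $\{X_j:j\in T\}$. For a coefficient matrix $\Gamma$, the matrix $\Gamma_T$ has the rows outside $T$ set to zero. The row support of $\Theta$ is $S$. We assume $p\ge2$ and $1\le s\le p$. Constants $c,C>0$ depend only on $\kappa$ below. Running times count real arithmetic operations and Gaussian draws.

## 2. Identifiability and estimation under homoscedastic noise

### 2.1. Identifiability of $\Theta$

We absorb the unidentifiable part of $\Psi$ into the hidden variables, replacing $\mathsf z$ by $\mathsf z+(\Psi B^+)^T\mathsf x$. Stacking $n$ observations and **dividing all data matrices by $\sqrt n$** gives
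$$Y=M+E,\qquad M=X\Theta+ZB,\qquad \Theta B^T=0. \tag{2.1}$$
In particular $MB^+=Z$. We treat $X$ and $Z$ as deterministic, and write $\Lambda=\lambda_{\min}(BB^T)$.

**Assumption 1.** We have $\max_j\|X_j\|\le1$ and $\|Z\|\le1$. For some $\kappa\in(0,1]$ and some integer $r\ge 2s$,
$$\|Xa+Zb\|^2\ge\kappa^2(\|a\|^2+\|b\|^2)\quad\text{for all $r$-sparse $a\in\mathbb R^p$ and all $b\in\mathbb R^K$}.$$

**Assumption 2.** The entries of $\sqrt nE$ are independent $N(0,\tau^2)$, with $\tau$ known.

Assumption 1 is the type of condition one would impose if $Z$ were observed. It says that no $r$ features nearly determine a combination of the hidden variables. It permits $Z$ to be an exact dense function of $X$.

**Proposition 1.** *Under Assumption 1, $\ker B$ is the set of $v$ such that $Mv=Xa$ for some $s$-sparse $a$, and in that case $a=\Theta v$. Hence $(X,M)$ determines $K$, $P_B$ and $\Theta$.*

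Indeed, $Bv=0$ gives $Mv=X\Theta v$. Conversely, $X(\Theta v-a)+ZBv=0$ forces $Bv=0$ and $a=\Theta v$.

We will repeatedly use the quantitative version
$$\|\Pi_T^\perp Mv\|^2\ge\kappa^2\big(\|\Theta_{T^c}v\|^2+\|Bv\|^2\big)\qquad(|T|\le r-s). \tag{2.2}$$
It holds because $\Pi_T^\perp Mv=X(\Theta v-a)+ZBv$ for some $a$ supported on $T$.

### 2.2. Estimation of $\Theta$

The procedure uses $s$, $\kappa$, an integer block size $1\le t\le s$, a number $L\ge1$, a threshold $\lambda>0$, and a number $k$ with
$$1\le k\le s,\qquad k\ge \sqrt{K/t}\wedge s. \tag{2.3}$$
Only an upper bound on $K$ is therefore needed. Set
$$\eta=\frac{\kappa^2}{200},\quad \beta=\frac{\eta}{2\sqrt k},\quad r_1=\Big\lceil\frac{9sk}{\kappa^2\eta^4}\Big\rceil,\quad N=\Big\lceil\frac{\log(1/\beta)}{2\eta}\Big\rceil,\quad N_0=\lfloor\log_2s\rfloor+2.$$
All bases, nets and ties below are chosen by fixed deterministic rules.

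#### 2.2.1. The probe

Draw independent $n\times m$ matrices $G_0,\dots,G_N$ with independent $N(0,(N+1)\tau^2/n)$ entries. Let $\bar G$ be their average, and put
$$Y_i=Y+G_i-\bar G=M+E_i.$$
Under Assumption 2, $E$ has the law of $\bar G$, which is independent of the differences $G_i-\bar G$. So $(E_i)$ has the same joint law as $(G_i)$.

A *state* is a pair $(T,\mathcal Q)$, where $T$ is a set of features and $\mathcal Q\subseteq\mathbb R^m$ is a subspace, of dimension $d$. Put $R=\Pi_T^\perp Y_0$. Let the columns of $W\in\mathbb R^{m\times d}$ be a basis of $\mathcal Q$ with
$$W^T(R^TR+\lambda^2I)W=I_d,$$
and set $U=RW$. Then $\|U\|\le1$ and $\|W\|\le1/\lambda$.

For the analysis, let $\mathcal N=\mathcal Q\cap\ker B$, let $q=\dim\mathcal N$, and let $\Omega$ be the projection in $\mathbb R^d$ onto $\ker(BW)$. These three objects are unknown. The following routine estimates $\|\Omega a\|$.

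**Algorithm 1 (the probe $g(a)$, for $a\in\mathbb R^d$).** Set $w=a$. For $i=1,\dots,N$:

1. Start from $T'=T$. While $\max_j|X_j^T\Pi_{T'}^\perp Uw|>\|w\|/\sqrt{r_1}$, add a maximizing index to $T'$. Then put $e=\Pi_{T'}^\perp Uw$.
2. Compute $w'=w-W^TY_i^Te$.
3. If $\|w'\|>(1-2\eta)\|w\|$, return $g(a)=(\|w\|/2-\beta\|a\|)_+$. Otherwise replace $w$ by $w'$.

If no round returns a value, return $g(a)=0$.

For a block $J$ of at most $t$ features, let $\mathcal X_J$ be the span of $\{\Pi_T^\perp X_j:j\in J\}$. A normalized grid gives an $(\eta^2/s)$-net $\mathcal G_J$ of its unit sphere with at most $(Cs^2)^t$ points. Define
$$\operatorname{score}(J)=\min\big\{\operatorname{tr}A:\ A\succeq0\text{ on }\mathcal X_J,\ \ x^TAx\ge g(U^Tx)^2\text{ for all }x\in\mathcal G_J\big\}. \tag{2.4}$$
For $t=1$, this is simply the squared probe of the normalized residual feature.

#### 2.2.2. Estimation of $K$ and of the hidden subspace

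To *trim* a state, replace $\mathcal Q$ by the span of the right singular vectors of $R|_{\mathcal Q}$ whose singular values exceed $\lambda$.

**Algorithm 2.** Start from $(\emptyset,\mathbb R^m)$ and trim. Then run $N_0-1$ phases. Within a phase, repeat the following step, updating $W$ and $U$ each time.

- *Plain step.* If $\max_j\|U^TX_j\|^2>kt/s$, add a maximizing index to $T$.
- *Block step.* Otherwise, add to $T$ a block whose score is at least half the largest score.

The phase ends with a trim once it has made $\lceil130skL/\kappa^2\rceil$ plain steps or $\lceil10^4sL/(\kappa^2t)\rceil$ block steps. Output the final $\mathcal Q$ and $\widehat K=\dim\mathcal Q$.

**Remark 1 (the origin of $\sqrt K$).** Take $t=1$ and ignore logarithms. A useful feature has $\|\Omega U^TX_j\|^2\gtrsim1/s$. Plain selection down to that level could spend $sK$ steps on features that only predict $Z$. Stopping at level $k/s$ limits this waste to $sK/k$ steps. After that, a probe using $sk$ temporary features resolves a fraction $1/k$ of the remaining leverage, which is the level $1/s$ we need. The two costs balance at $k=\sqrt K$.

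#### 2.2.3. Estimation of $\Theta$

This step uses numbers $\mu,\delta_0,\delta$ and a working error covariance $\widetilde\Sigma$. Let $V_0$ be an orthonormal basis of $\mathcal Q^\perp$. Choose $F\in\mathbb R^{m\times\widehat K}$ with
$$F^T(Y^TY+\mu^2I)V_0=0,\qquad F^T(Y^TY+\mu^2I)F=I.$$
The columns of $YF$ serve as surrogates for the hidden variables.

Write $V(H)=V_0-FH$ and $\xi=YV(H)-X\Gamma$. Minimize $\|\Gamma\|_{1,2}$ over $(\Gamma,H)$, to within $\delta_0$, subject to the convex constraints
$$\|H\|\le\mu/2,\qquad\max_j\|X_j^T\xi\|\le2\delta_0,\qquad\big\|F^T\{Y^T\xi-\widetilde\Sigma V(H)\}\big\|\le5\delta. \tag{2.5}$$
From the solution $(\widehat\Gamma,\widehat H)$, define $\widehat\Theta=\widehat\Gamma\,V(\widehat H)^+$.

Under Assumption 2 we take $\widetilde\Sigma=\tau^2I$ and, for a large constant $C_1$,
$$\epsilon=\tau\sqrt{N+1}\,\big(2+\sqrt{m/n}\big),\qquad\lambda=\epsilon/\eta,\qquad\mu=C_1\lambda\sqrt{N_0},$$
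$$\delta_0=C_1\tau\sqrt{(m-\widehat K+\log p)/n},\qquad\delta=C_1\tau\sqrt{(m+\log p)/n}. \tag{2.6}$$

## 3. Statistical guarantees

### 3.1. Guarantees for estimating $K$

The first result is deterministic.

**Proposition 2.** *Let (2.3) and Assumption 1 hold, with $r\ge CskL\log(2s)$. Suppose that*
$$\max_i\|E_i\|\le\eta\lambda,\qquad L\ge\log(1+\|Y_0\|^2/\lambda^2),\qquad\nu:=2\lambda\sqrt{N_0}/\kappa\le\sqrt\Lambda/2.$$
*Suppose also that, in each round $i$ of each probe made by Algorithm 2,*
$$\|P_{\mathcal N}E_i^Te\|\le\lambda\sqrt{s/r_1}\,\|e\|. \tag{3.1}$$
*Then $\widehat K=K$ and $\|BP_{\mathcal Q}^\perp\|\le\nu$.*

### 3.2. Guarantees for estimating $\Theta$

Let $\Pi_M$ be the projection onto the column space of $M$.

**Proposition 3.** *Let Assumption 1 hold with $r\ge Cs$. Suppose that $\dim\mathcal Q=K$, $\|BP_{\mathcal Q}^\perp\|\le\nu$, $\|E\|\le\epsilon$, $0\preceq\widetilde\Sigma\preceq\epsilon^2I$ and $C(\nu\vee\epsilon)\le\mu\le\sqrt\Lambda$. If*
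$$\max_j\|X_j^TEP_B^\perp\|\le\delta_0,\qquad\|\Pi_ME\|\le\delta,\qquad\|E^TE-\widetilde\Sigma\|\le\mu\delta, \tag{3.2}$$
*then, with $\psi=\sqrt s\,\delta_0+\sqrt{s\wedge(m-K)}\,\delta$,*
$$\|\widehat\Theta-\Theta\|_F+\frac1{\sqrt s}\|\widehat\Theta-\Theta\|_{1,2}\le C\Big(1+\frac{\|\Theta\|}{\sqrt\Lambda}\Big)\psi. \tag{3.3}$$

Combining the two propositions gives the main result.

**Theorem 4.** *Let (2.3) hold and let $L\ge\log(3+\|M\|^2/\tau^2)$. Suppose that Assumptions 1 and 2 hold with*
$$r=\lceil CskL\log(2s)\rceil,\qquad n\ge r\log p,\qquad\Lambda\ge C\tau^2(1+m/n)\log^2(2s). \tag{3.4}$$
*The procedure runs in time $p^{O(t)}\operatorname{poly}(n,m)$. With probability at least $1-1/p$, it returns $\widehat K=K$, and (3.3) holds with*
$$\psi^2=\frac{\tau^2}{n}\Big\{s(m-K+\log p)+K\min(s,m-K)\Big\}\le\frac{\tau^2s(m+\log p)}n. \tag{3.5}$$

The confounding bias appears neither in the conditions nor in the bound. If $\|\Theta\|^2\lesssim\Lambda$, the error is at most a constant times the oracle rate (1.2).

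**Corollary 5.** *Let the pairs $(\mathsf x,\mathsf z)$ be i.i.d., centered and independent of the noise, with $\operatorname{Cov}(\mathsf z)=I_K$. For some $C_0\ge1$, assume that*

- *$\max_j\operatorname{Var}(\mathsf x_j)\le C_0$ and $\operatorname{Cov}(\mathsf x,\mathsf z)\succeq I_{p+K}/C_0$, where the latter is the joint covariance matrix;*
- *every linear form in $(\mathsf x,\mathsf z)$ has sub-Gaussian norm at most $C_0$ times its standard deviation.*

*Let Assumption 2 and the bound on $\Lambda$ in (3.4) hold. Take $t\le s\wedge K$, $k\asymp\sqrt{K/t}\wedge s$ satisfying (2.3), and $L\ge\log(3+2\|\operatorname{Cov}(\mathsf y)\|/\tau^2)$. If*
$$n\ge C\Big\{s\sqrt{K/t}\;L\log(2s)\log p+K\Big\},$$
*then, after rescaling $X$ by a constant, the conclusions of Theorem 4 hold with probability at least $1-2/p$. The constants depend only on $C_0$.*

**Remark 2 (comparison of assumptions).** Let $\Sigma_{\mathsf z|\mathsf x}$ be the residual covariance in the linear regression of $\mathsf z$ on $\mathsf x$. The population form of Assumption 2 in [3] has two relevant parts. The nonzero eigenvalues of $B^T\Sigma_{\mathsf z|\mathsf x}B$ are of order $m$, and the best linear predictor of $\mathsf y$ has covariance of norm $O(m+s)$.

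If $s\lesssim m$, these give $\|B\|^2\lesssim m$, and hence $\Sigma_{\mathsf z|\mathsf x}\succeq cI$. If also $\operatorname{Cov}(\mathsf x)\succeq cI$, the eigenvalue condition of Corollary 5 follows, and $\|\Theta\|^2\lesssim m\asymp\Lambda$. For $m\lesssim n$, condition (3.4) needs only $\Lambda\gtrsim\tau^2\log^2(2s)$.

### 3.3. Computational lower bounds

We use the bipartite planted clique conjecture [4, Conjecture 2.3] in the following form.

**Hypothesis BPC.** Let $m$ and $p$ be polynomially related, $k_0=o(\sqrt m)$ and $s=o(\sqrt p)$. Consider an $m\times p$ matrix of fair bits, with or without an all-ones $k_0\times s$ submatrix planted uniformly at random. No randomized polynomial-time test distinguishes the two cases with error probabilities tending to zero.

For $|S|=s$, $\theta=\mathbf 1_S/\sqrt s$, a unit vector $v\in\mathbb R^m$ and $m=K+1$, consider the Gaussian model
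$$\mathsf x\sim N(0,I+\rho^2\theta\theta^T),\qquad\Theta=\frac{\rho\,\theta v^T}{\sqrt{1+\rho^2}},\qquad B^TB=\rho^2(I-vv^T),\qquad\tau=1, \tag{3.6}$$
with $\mathsf z\sim N(0,I_K)$ independent of $\mathsf x$.

**Theorem 6.** *Assume BPC. Fix $0<\alpha<2$, $1\vee\alpha<\omega<1+\alpha/2$ and $0<\gamma<1+\alpha/2-\omega$. Let $s\to\infty$, with*
$$K=\lceil s^\alpha\rceil,\qquad n=\lceil s^\omega\rceil,\qquad p=s^3,\qquad\rho^2=s^\gamma.$$
*For any fixed $c_0\in(0,1)$, no randomized polynomial-time estimator satisfies $\|\widehat\Theta-\Theta\|_F\le c_0\|\Theta\|_F$ with probability tending to one uniformly over (3.6). This holds even when $s,K,\rho$ and $\tau$ are known.*

These models satisfy the distributional and factor strength conditions of Corollary 5, and $\|\Theta\|_F\to1$ while $\psi\to0$. Our procedure is therefore consistent on them with $t=s\wedge K$. It is consistent in polynomial time as soon as $\omega>1+\alpha/2$.

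The next result is unconditional. It covers isotropic features and every factor strength, including the pervasive case $\Lambda\asymp m$ of [3].

Let $m\ge K+2$, and let $\mathcal V$ be the span of the first $K+1$ coordinate vectors. Let $\mathsf x,\mathsf z,\mathsf e$ be independent standard Gaussian vectors. Define two laws for $n$ observations.

- Under $\mathbb P_0$, $\Theta=0$ and $B^TB=\Lambda P_{\mathcal V}$. There are $K+1$ hidden variables.
- Under $\mathbb P_1$, $\Theta=\sqrt\Lambda\,\theta v^T$ and $B^TB=\Lambda(P_{\mathcal V}-vv^T)$. The set $S$ is uniform and $v$ is uniform on the unit sphere of $\mathcal V$. There are $K$ hidden variables.

Counting the hidden variables, or estimating $\Theta$ with error below $\sqrt\Lambda/2$, distinguishes these laws.

**Theorem 7.** *If $p\ge s^2$ and $D\le n\le\frac s{11}\sqrt{K/D}$, then every polynomial $f$ of degree at most $D$ in the data satisfies*
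$$|\mathbb E_1f-\mathbb E_0f|\le\frac s{\sqrt p}\sqrt{\operatorname{Var}_0(f)}.$$

Degree $D$ is the usual proxy for time $e^{\widetilde O(D)}$ [16]. That correspondence is a heuristic. Under it, and for $p\gg s^2$, Theorem 7 matches the term $s\sqrt{K/t}$ in Corollary 5.

## 4. Extension to heteroscedastic noise

Gaussianity and knowledge of $\tau$ enter Algorithm 2 only through the copies that secure (3.1). A larger threshold makes the copies unnecessary.

Suppose the rows of $\sqrt nE$ are i.i.d., centered and $\tau$-sub-Gaussian, with arbitrary covariance $\Sigma_E$. Fix $0\preceq\widetilde\Sigma\preceq\tau^2I$ and $\zeta\ge\|\widetilde\Sigma-\Sigma_E\|$. Run the procedure with all $Y_i=Y$, with
$$\epsilon=C_1\tau\big(1+\sqrt{m/n}\big),\qquad\lambda=\epsilon\sqrt{r_1/s},$$
and with $\delta$ in (2.6) increased by $\zeta/\mu$.

**Theorem 8.** *Let Assumption 1 and the conditions of Theorem 4 on $k,L,r,n$ hold. Choose $\mu$ with*
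$$C\tau^2(1+m/n)\,k\log(2s)\le\mu^2\le\Lambda.$$
*Then the conclusions of Theorem 4 hold with $\psi+\sqrt s\,\zeta/\mu$ in place of $\psi$.*

If $\Sigma_E$ is known, the extra term vanishes. If it is unknown, one can take $\widetilde\Sigma=0$ and $\zeta=\tau^2$. For pervasive hidden variables, with $\mu^2\asymp m\tau^2$, the extra term is then at most of order (1.2) whenever $m\gtrsim\sqrt n$. No incoherence condition on $B$ is needed, and $\Sigma_E$ need not be diagonal.

## 5. Discussion

Under BPC, efficient adjustment for $K$ hidden variables has sample complexity $s\sqrt K$ at the level of exponents, throughout the range $K=s^\alpha$ with $0<\alpha<2$.

The results have limits. Our constants are very large and depend polynomially on $1/\kappa$, so the procedure as stated establishes an order of magnitude and is not tuned for practice. Designs in which a few features nearly determine $Z$ have small $\kappa$ and are served poorly. We do not claim that the dependence on $\|\Theta\|/\sqrt\Lambda$ in (3.3) is sharp. Finally, for pervasive hidden variables our evidence of hardness is Theorem 7, and a reduction in that regime remains open.

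## Appendix A. Main proofs

### A.1. Proof of Proposition 2

Each index added in step 1 of a probe lowers $\|\Pi_{T'}^\perp Uw\|^2$ by more than $\|w\|^2/r_1$. Hence $|T'|\le|T|+r_1$. The phase lengths give $|T|\le CskL\log(2s)$. So (2.2) applies to every $T$ and $T'$ that occurs.

**Lemma 1.** *Every state satisfies $\|BP_{\mathcal Q}^\perp\|\le\nu$, $q=d-K$, and*
$$\|(I-\Omega)w\|\le4\|BWw\|\qquad(w\in\mathbb R^d).$$

*Proof.* The space $\mathcal Q^\perp$ is an orthogonal sum of at most $N_0$ trimmed subspaces. On each of them $R$ has norm at most $\lambda$, because $T$ only grows. Thus $\|RP_{\mathcal Q}^\perp\|\le\lambda\sqrt{N_0}$. By (2.2),
$$\|BP_{\mathcal Q}^\perp\|\le(\lambda\sqrt{N_0}+\eta\lambda)/\kappa\le\nu.$$

Put $A=P_{\mathcal Q}B^+$. Then $\|BA-I\|\le\nu/\sqrt\Lambda\le1/2$. So $B$ maps $\mathcal Q$ onto $\mathbb R^K$, and $q=d-K$. Since $MB^+=Z$,
$$\|RA\|+\lambda\|A\|\le1+\frac{\eta\lambda+\lambda\sqrt{N_0}+\lambda}{\sqrt\Lambda}\le2.$$
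Write $A(BA)^{-1}BWw=W\tilde w$. Then $BW\tilde w=BWw$, so $(I-\Omega)\tilde w=(I-\Omega)w$. The last display and the definition of $W$ give $\|\tilde w\|\le4\|BWw\|$. ∎

**Lemma 2.** *Every probe satisfies $\ \tfrac12\|\Omega a\|-2\beta\|a\|\le g(a)\le\|\Omega a\|$.*

*Proof.* We show that the iteration contracts unless $\Omega w$ is a large part of $w$, and that it nearly preserves $\Omega w$.

*Contraction.* We have $W^TY_0^Te=U^Te$ and $\langle Uw,e\rangle=\|e\|^2$. Hence $\|w-U^Te\|^2\le\|w\|^2-\|e\|^2$. Since $\|(E_i-E_0)W\|\le2\eta$,
$$\|w'\|\le(\|w\|^2-\|e\|^2)^{1/2}+2\eta\|w\|.$$
If $\|\Omega w\|\le\|w\|/2$, then (2.2) and Lemma 1 give
$$\|e\|\ge\kappa\|BWw\|-\eta\|w\|\ge\big(\tfrac{\sqrt3}{8}\kappa-\eta\big)\|w\|\ge\tfrac\kappa5\|w\|.$$
In that case $\|w'\|\le(1-4\eta+2\eta)\|w\|$. So a return in step 3 implies $\|\Omega w\|>\|w\|/2$.

*Preservation.* Let $z=\Omega z$ be a unit vector, and put $v=Wz\in\mathcal N$. Then $Y_iv=X\Theta v+E_iv$ and $\|v\|\le1/\lambda$. By (2.2), $\|\Theta_{T^c}v\|\le(1+\eta)/\kappa\le2/\kappa$. The vector $e$ is orthogonal to the features in $T$. The stopping rule of step 1 and (3.1) therefore give
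$$|\langle z,w'-w\rangle|\le\|\Theta_{T^c}v\|_1\frac{\|w\|}{\sqrt{r_1}}+\sqrt{\frac s{r_1}}\|w\|\le\frac3\kappa\sqrt{\frac s{r_1}}\|w\|\le2\eta\beta\|w\|.$$
Accepted iterates shrink by the factor $1-2\eta$. Summing over rounds shows that each of them satisfies $\|\Omega w-\Omega a\|\le\beta\|a\|$.

At a return in step 3, we have $\|\Omega w\|\le\|w\|<2\|\Omega w\|$, and both claimed bounds follow. Otherwise the last iterate has $\|w\|\le(1-2\eta)^N\|a\|\le\beta\|a\|$. Then $\|\Omega a\|\le2\beta\|a\|$, and $g(a)=0$ satisfies both bounds. ∎

Call a state *unfinished* if fewer than $q/2$ of the $d$ singular values of $R|_{\mathcal Q}$ are at most $\lambda$. This requires $q\ge1$.

**Lemma 3.** *In an unfinished state,*
$$\max_j\|U^TX_j\|^2\ge\frac{\kappa^2q}{128\,s}.$$
*If a block step is made from this state, then*
$$\max_J\operatorname{score}(J)\ge\frac{\kappa^2qt}{4000\,s}.$$

*Proof.* The right singular vectors of $R|_{\mathcal Q}$ with singular values above $\lambda$ span a space that meets $\mathcal N$ in dimension $h>q/2$. On this intersection $\|Rv\|\ge\lambda\|v\|$. So there is $O\in\mathbb R^{d\times h}$ with orthonormal columns such that $\Omega O=O$ and $\|UO\|_F^2\ge h/2$.

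Put $\widetilde X=\Pi_T^\perp X$ and $\Gamma=\Theta_{T^c}WO$. Then $\|UO-\widetilde X\Gamma\|\le\eta$. Together with (2.2), this gives
$$\langle UO,\widetilde X\Gamma\rangle\ge h/4,\qquad\|\widetilde X\Gamma\|_F^2\le4h,\qquad\|\Gamma\|_{1,2}^2\le4sh/\kappa^2.$$
The first claim follows from $h/4\le\|\Gamma\|_{1,2}\max_j\|U^TX_j\|$.

At a block step, $\max_j\|U^TX_j\|^2\le kt/s$. Let $\widetilde\Gamma$ be the random sparsification of $\Gamma$ to $t$ rows given by Lemma 4. Let $J$ be its row support, and put $\Xi=\widetilde X\widetilde\Gamma$. Then
$$\mathbb E\langle UO,\Xi\rangle\ge\frac h4,\qquad\mathbb E\|\Xi\|_F^2\le\frac{8sh}{\kappa^2t},\qquad\mathbb E\|U^T\Xi\|_F^2\le\frac{8kh}{\kappa^2}.$$
Define $P=\Xi(\Xi^T\Xi+\frac stI)^{-1}\Xi^T$. This matrix is supported on $\mathcal X_J$ and satisfies
$$0\preceq P\preceq I,\qquad\operatorname{tr}P\le h,\qquad P\preceq\tfrac ts\,\Xi\Xi^T.$$
For every real $x$, completing the square gives
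$$\operatorname{tr}(PU\Omega U^T)\ge\operatorname{tr}(O^TU^TPUO)\ge2x\langle UO,\Xi\rangle-x^2\big(\|\Xi\|_F^2+sh/t\big).$$
Take expectations with $x=\kappa^2t/(36s)$. We obtain
$$\mathbb E\operatorname{tr}(PU\Omega U^T)\ge\frac{\kappa^2ht}{144s},\qquad\mathbb E\operatorname{tr}(PUU^T)\le\frac{8kht}{\kappa^2s}. \tag{A.1}$$

Let $\Pi$ project onto $\mathcal X_J$. By Lemma 2, $\Pi U\Omega U^T\Pi$ is feasible in (2.4). Hence, for every block,
$$\operatorname{score}(J)\le\operatorname{tr}(\Pi U\Omega U^T)\le t. \tag{A.2}$$
Lemma 2 also gives $g(a)^2\ge\frac18\|\Omega a\|^2-4\beta^2\|a\|^2$.

Let $A$ attain the minimum in (2.4), and put $A_0=U(\frac18\Omega-4\beta^2I)U^T$. The quadratic form of $A-A_0$ is nonnegative on the net $\mathcal G_J$, and its norm is at most $t+1\le2t$. So $A-A_0\succeq-(4\eta^2t/s)I$ on $\mathcal X_J$. It follows that
$$\operatorname{score}(J)\ge\operatorname{tr}(PA)\ge\operatorname{tr}(PA_0)-4\eta^2ht/s.$$
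By (A.1) and $\beta^2k=\eta^2/4$,
$$\mathbb E\operatorname{score}(J)\ge\frac{\kappa^2ht}s\Big(\frac1{1152}-\frac1{5000}-\frac1{10000}\Big)\ge\frac{\kappa^2ht}{2000\,s}.$$
Since $h>q/2$, the second claim follows. ∎

*Completion of the proof.* Fix a phase, during which $\mathcal Q$, $\mathcal N$ and $q$ are constant. For $\mathcal A\in\{\mathcal Q,\mathcal N\}$, define
$$\Phi_{\mathcal A}(T)=\log\det\big(I+\lambda^{-2}P_{\mathcal A}R^TRP_{\mathcal A}\big)\in[0,L\dim\mathcal A].$$
Both potentials are nonincreasing in $T$. Adding a block replaces $R^TR$ by $R^TR-R^T\Pi R$. Since $-\log\det(I-A)\ge\operatorname{tr}A$, the potential $\Phi_{\mathcal Q}$ falls by at least $\operatorname{tr}(\Pi UU^T)$. Likewise $\Phi_{\mathcal N}$ falls by at least $\operatorname{tr}(\Pi U\Omega U^T)$.

Suppose the state just before the trim is unfinished. Singular values decrease as $T$ grows, so all states of the phase are unfinished. We bound the two kinds of steps.

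By Lemma 3, each plain step lowers $\Phi_{\mathcal Q}\le(K+q)L$ by at least $\max\{kt/s,\ \kappa^2q/(128s)\}$. If $K\le k^2t$, the number of plain steps is at most
$$\frac{KLs}{kt}+\frac{128sL}{\kappa^2}\le\frac{129\,skL}{\kappa^2}.$$
In the remaining case of (2.3), $k=s$, and no plain step occurs because $\|U^TX_j\|\le1$.

By (A.2) and Lemma 3, each block step lowers $\Phi_{\mathcal N}\le qL$ by at least $\kappa^2qt/(8000s)$. So there are at most $8000sL/(\kappa^2t)$ block steps.

Neither count is large enough to end the phase, a contradiction. Hence the trim removes at least $q/2$ dimensions, and $q=d-K$ at least halves.

Since $\operatorname{rank}M\le s+K$ and $\|E_0\|\le\lambda$, the first trim leaves $q\le s$. After $\lfloor\log_2s\rfloor+1$ phases, $q=0$. Lemma 1 now gives both conclusions. ∎

### A.2. Proof of Proposition 3

*Step 1: the surrogates.* Put $\|v\|_*^2=\|Yv\|^2+\mu^2\|v\|^2$. We have $\|YF\|\le1$, $\|F\|\le1/\mu$ and $\|MF\|\le2$. By (2.2), $\|\Theta F\|$ and $\|BF\|$ are at most $2/\kappa$.

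Since $\nu<\sqrt\Lambda$, the space $\mathbb R^m$ is the direct sum of $\mathcal Q^\perp$ and the row space of $B$. For $x\in\mathbb R^K$, we can therefore write $Fx+v=B^+b$ with $v\in\mathcal Q^\perp$. The two summands are $*$-orthogonal, so
$$\|x\|\vee\mu\|v\|\le\|B^+b\|_*\le3\|b\|.$$
Thus $\|Bv\|\le3\nu\|b\|/\mu\le\|b\|/2$, and
$$\|BFx\|\ge\|b\|/2\ge\|x\|/6. \tag{A.3}$$
Because $\epsilon/\mu$ is small, (2.2) and (A.3) imply that $A:=F^T(Y^TY-\widetilde\Sigma)F\succeq cI$.

*Step 2: feasibility.* Put
$$H^*=(BF)^{-1}BV_0,\qquad V^*=V(H^*),\qquad\Gamma^*=\Theta V^*.$$
Then $\|H^*\|\le6\nu<\mu/2$ and $BV^*=0$. Whenever $\|H\|\le\mu/2$, the singular values of $V(H)$ lie in $[1/2,3/2]$.

At $(\Gamma^*,H^*)$ we have $\xi=EV^*$. By (3.2), $\max_j\|X_j^T\xi\|\le\frac32\delta_0$, and
$$\|F^TM^TEV^*+F^T(E^TE-\widetilde\Sigma)V^*\|\le3\delta+\tfrac32\delta.$$
So $(\Gamma^*,H^*)$ is feasible in (2.5).

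*Step 3: the basic inequality.* Let $\Delta=\widehat\Gamma-\Gamma^*$ and $\Upsilon=\widehat H-H^*$. Split $\Upsilon=\Upsilon_1+\Upsilon_2$, where $\Upsilon_1=-A^{-1}F^TY^TX\Delta$. Subtracting the constraints at the two feasible points gives
$$\max_j\|X_j^T(X\Delta+YF\Upsilon)\|\le4\delta_0,\qquad\|A\Upsilon_2\|\le10\delta. \tag{A.4}$$
Let $z=\|\Delta\|_F+\|X\Delta\|_F+\|\Upsilon_1\|_F$. Near optimality gives $\|\Delta_{S^c}\|_{1,2}\le\sqrt s\,z+\delta_0$.

We claim that $z\le C\psi$. We may assume $z\ge\delta_0$, so that $\|\Delta\|_{1,2}\le3\sqrt s\,z$. Apply (B.1) to
$$X\Delta+MF\Upsilon_1=X(\Delta+\Theta F\Upsilon_1)+ZBF\Upsilon_1.$$
With (A.3) and the bounds on $\|\Theta F\|$ and $\|MF\|$, this yields
$$z^2\le C\|X\Delta+MF\Upsilon_1\|_F^2+\frac{Cs}{r-s}z^2.$$
For $r/s$ large enough, $\|X\Delta+MF\Upsilon_1\|_F\ge cz$.

Put $\mathcal E=X\Delta+YF\Upsilon_1$. The definition of $\Upsilon_1$ gives $F^TY^T\mathcal E=F^T\widetilde\Sigma F\Upsilon_1$. Therefore
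$$\langle X\Delta,\mathcal E\rangle=\|\mathcal E\|_F^2-\langle F\Upsilon_1,\widetilde\Sigma F\Upsilon_1\rangle\ge\big\{(c-\epsilon/\mu)^2-(\epsilon/\mu)^2\big\}z^2\ge c'z^2.$$
On the other hand, (A.4) gives
$$\langle X\Delta,\mathcal E\rangle\le4\delta_0\|\Delta\|_{1,2}+\|\Upsilon_2\|\min\big\{\|\Delta\|_{1,2},\ \sqrt{m-K}\,\|X\Delta\|_F\big\}\le C\psi z.$$
This proves the claim.

*Step 4: the error of $\widehat\Theta$.* Let $\|\cdot\|_{(s)}$ be the Euclidean norm of the $s$ largest singular values. Step 3 shows that
$$\|\Upsilon\|_{(s)}\le z+\sqrt{s\wedge(m-K)}\,\|\Upsilon_2\|\le C\psi.$$
Put $\widehat V=V(\widehat H)=V^*-F\Upsilon$ and $\widehat P=I-\widehat V\widehat V^+$. Then
$$\widehat\Theta-\Theta=(\Delta+\Theta F\Upsilon)\widehat V^+-\Theta P_B^\perp\widehat P.$$
Since $\operatorname{rank}\Theta\le s$, the first term has Frobenius norm at most $C\psi$. The second has Frobenius norm at most $\|\Theta\|\,\|P_B^\perp\widehat P\|_{(s)}$.

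The projections $P_B$ and $\widehat P$ have equal rank. So $P_B^\perp\widehat P$ has the same singular values as
$$P_B\widehat P^\perp=-B^+(BF)\Upsilon\widehat V^+,$$
whose $(s)$-norm is at most $C\psi/\sqrt\Lambda$. This proves the Frobenius bound.

The rows of $\widehat\Theta-\Theta$ outside $S$ form $\Delta_{S^c}\widehat V^+$, whose $(1,2)$-norm is at most $C\sqrt s\,\psi$. The Cauchy–Schwarz inequality handles the rows in $S$. ∎

### A.3. Proofs of Theorem 4, Corollary 5 and Theorem 8

*Proof of Theorem 4.* There are $O(r)$ steps, each with $p^{O(t)}$ probes and semidefinite programs of size $p^{O(t)}$. This gives the running time.

The Gaussian operator norm bound [24, Corollary 5.35] gives $\max_i\|E_i\|\le\epsilon=\eta\lambda$, except with probability $(N+1)e^{-n/2}\le1/(4p)$. On this event $\|E\|\le\epsilon$, because $E$ is the average of the $E_i$. Also $1+\|Y_0\|^2/\lambda^2\le3+\|M\|^2/\tau^2$. Since $N\le C\log(2s)$, condition (3.4) gives $C(\nu\vee\epsilon)\le\mu\le\sqrt\Lambda$.

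It remains to verify (3.1), although every probe reuses the same copies. Condition on $Y_0$, with $\|E_0\|\le\epsilon$. Plain steps and trims use only $Y_0$. So the state at any block step is determined by the list of blocks chosen earlier.

Fix any possible list, a candidate block, a point of its net and a round $i$. Consider the probe run from the state that this list determines. Its vector $e$ in round $i$ is a function of $Y_0,\dots,Y_{i-1}$, where we set $e=0$ if the probe has already returned. Thus $e$ is independent of $E_i$.

The space $\mathcal N$ is contained in its value after the first trim, so $\dim\mathcal N\le s$. Given $e$, the vector $P_{\mathcal N}E_i^Te$ is therefore a centered isotropic Gaussian in dimension at most $s$, with variance at most $\epsilon^2\|e\|^2/n$.

A list contains at most $CsLN_0$ indices. So the number of choices fixed above is at most $\exp(CsLN_0\log p)$. By a union bound, except with probability $1/(4p)$, all of them satisfy
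$$\|P_{\mathcal N}E_i^Te\|\le C\epsilon\sqrt{sLN_0\log p/n}\,\|e\|.$$
In particular this holds along the actual run. It implies (3.1), since (3.4) gives $n\ge Cr_1LN_0\log p$.

Proposition 2 now applies. Lemma 5 gives (3.2), except with probability $1/(2p)$, and Proposition 3 gives (3.3). Finally,
$$\min(s,m-K)(m+\log p)\le s(m-K+\log p)+K\min(s,m-K),$$
which yields (3.5). ∎

*Proof of Corollary 5.* Apply [24, Theorem 5.39] to the whitened vector $(\mathsf x_T,\mathsf z)$, and take a union bound over $|T|\le r$. Suppose $n\ge C(r\log p+K)$. With probability at least $1-1/p$, every form $a^T\mathsf x+b^T\mathsf z$ with $r$-sparse $a$ then has empirical second moment within a factor two of its variance.

On this event $\|M\|^2\le2\|\operatorname{Cov}(\mathsf y)\|$. After dividing $X$ and $Z$ by $\sqrt{2C_0}$, Assumption 1 holds with $\kappa=1/(2C_0)$. Apply Theorem 4 conditionally on $(X,Z)$. ∎

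*Proof of Theorem 8.* Lemma 5 gives $\|E\|\le\epsilon\le\eta\lambda$ and (3.2). Condition (3.1) holds because $\|E^Te\|\le\epsilon\|e\|=\lambda\sqrt{s/r_1}\,\|e\|$. The requirement on $L$ is checked as above, and the choice of $\mu$ gives $C(\nu\vee\epsilon)\le\mu\le\sqrt\Lambda$. Apply Propositions 2 and 3. ∎

### A.4. Proof of Theorem 6

In this proof the data are not divided by $\sqrt n$. Choose $0<\gamma'<1+\alpha/2-\omega-\gamma$, and set
$$k_0=\lceil s^{\alpha/2-\gamma'}\rceil,\qquad u=3\rho\sqrt{2n/(k_0s)}.$$
Then BPC applies to $(m,p,k_0,s)$, and $u$ is polynomially small in $s$.

*From bits to Gaussians.* Following [20], let $\varphi_u$ be the $N(u,1)$ density. Replace each 1 of the input by a draw from $\varphi_u$. Replace each 0 by a draw from the density proportional to $(2\varphi_0-\varphi_u)_+$, obtained by rejection from $\varphi_0$.

The function $2\varphi_0-\varphi_u$ is negative only beyond $(\log2)/u$. So a fair bit becomes $N(0,1)$ up to total variation $e^{-c/u^2}$. Up to total variation $o(1)$, the resulting matrix $A$ is standard Gaussian in the null case. In the planted case it is shifted by $u\sqrt{k_0s}\,v\theta^T$, where $v$ and $\theta$ are the normalized indicators of the planted rows and columns.

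*From a matrix to a sample.* Draw standard Gaussian matrices $G\in\mathbb R^{2n\times m}$ and $G'\in\mathbb R^{2n\times p}$, and let $b=1/(3\sqrt{2n})$. With probability $1-o(1)$ we have $b\|G\|\le1$. Set
$$X=bGA+(I-b^2GG^T)^{1/2}G',\qquad Y=\sqrt{1+\rho^2}\,G.$$
Given $G$, the matrix $X$ has independent Gaussian entries of variance one. Its mean is $0$ in the null case and $\rho Gv\theta^T$ in the planted case.

Up to total variation $o(1)$, the planted rows are thus independent copies of
$$\mathsf x=\rho(v^T\mathsf g)\theta+\mathsf g',\qquad\mathsf y=\sqrt{1+\rho^2}\,\mathsf g,$$
with $\mathsf g,\mathsf g'$ independent and standard Gaussian. Gaussian conditioning gives
$$\mathsf y\mid\mathsf x\ \sim\ N\Big(\frac{\rho\,v\theta^T\mathsf x}{\sqrt{1+\rho^2}},\ I+\rho^2(I-vv^T)\Big).$$
This is model (3.6).

*The test.* Suppose an estimator as in the theorem exists. Apply it to the first $n$ rows, and normalize its output to $\widetilde\Theta$ with $\|\widetilde\Theta\|_F=1$. If the output is zero, take $\widetilde\Theta=0$. Compute
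$$\mathcal T=\frac1n\sum_{i>n}\mathsf x_i^T\widetilde\Theta\,\mathsf g_i.$$
Condition on the first $n$ rows. In the null case, $\mathcal T$ has mean zero and variance at most $1/n$. In the planted case, it has mean $\rho\,\theta^T\widetilde\Theta v$ and variance at most $(1+3\rho^2)/n=o(1)$.

The assumed error bound gives $\theta^T\widetilde\Theta v\ge\sqrt{1-c_0^2}$ with probability tending to one. Since $\rho\to\infty$, rejecting when $\mathcal T>1$ contradicts BPC. ∎

### A.5. Proof of Theorem 7

Fix $(\theta,v)$. The law differs from $\mathbb P_0$ only in that $\theta^T\mathsf x$ and $v^T\mathsf y/\sqrt{1+\Lambda}$ have correlation $\varrho=\sqrt{\Lambda/(1+\Lambda)}$. By Mehler's formula, the likelihood ratio of one observation is
$$\sum_{j\ge0}\varrho^jh_j(\theta^T\mathsf x)\,h_j\big(v^T\mathsf y/\sqrt{1+\Lambda}\big),$$
where the $h_j$ are the orthonormal Hermite polynomials.

Let $\mathcal L$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $D$. For an independent copy $(\theta',v')$ of $(\theta,v)$, orthogonality gives
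$$\mathbb E_0(\mathcal L-1)^2=\sum_{1\le j\le D/2}\binom{n+j-1}{j}\varrho^{2j}\,\mathbb E\langle\theta,\theta'\rangle^j\,\mathbb E\langle v,v'\rangle^j.$$

The $i$th factorial moment of $|S\cap S'|$ is at most $(s^2/p)^i$. Since a set of size $j$ has at most $j^j$ partitions, $\mathbb E\langle\theta,\theta'\rangle^j\le(s^2/p)(j/s)^j$. Also $0\le\mathbb E\langle v,v'\rangle^j\le(j/K)^{j/2}$. The binomial coefficient is at most $(2en/j)^j$, because $j\le n$. Hence
$$\mathbb E_0(\mathcal L-1)^2\le\frac{s^2}p\sum_{j\ge1}\Big(\frac{2en\sqrt D}{s\sqrt K}\Big)^j\le\frac{s^2}p.$$
The result follows from $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\mathcal L-1)(f-\mathbb E_0f)]$ and the Cauchy–Schwarz inequality. ∎

## Appendix B. Technical lemmas

The first lemma is Maurey's sampling argument. Its consequence (B.1) is a matrix form of the transfer principle of [22].

**Lemma 4.** *Let $\Gamma$ have $p$ rows, and let $t\ge1$ be an integer. There is a random matrix $\widetilde\Gamma$, with mean $\Gamma$ and at most $t$ nonzero rows, such that*
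$$\mathbb E\|A(\widetilde\Gamma-\Gamma)\|_F^2\le\max_j\|A_j\|^2\,\|\Gamma\|_{1,2}^2/t$$
*for every matrix $A$ with columns $A_1,\dots,A_p$. Consequently, under Assumption 1,*
$$\|X\Gamma+ZH\|_F^2\ge\kappa^2\big(\|\Gamma\|_F^2+\|H\|_F^2\big)-\frac{\|\Gamma_{S^c}\|_{1,2}^2}{r-s}. \tag{B.1}$$

*Proof.* Choose row $j$ with probability $\|\Gamma_{j\cdot}\|/\|\Gamma\|_{1,2}$, divide it by this probability, and set the other rows to zero. The average of $t$ independent draws has the stated mean and variance.

For (B.1), sparsify $\Gamma_{S^c}$ to $r-s$ rows and keep $\Gamma_S$. Apply Assumption 1 to each column, take expectations, and use Jensen's inequality on the coefficient norm. ∎

**Lemma 5.** *Let the rows of $\sqrt nE$ be i.i.d., centered and $\tau$-sub-Gaussian, with covariance $\Sigma_E$. Put $x=\sqrt{(m+\log p)/n}$. With probability at least $1-1/(2p)$,*
$$\max_j\|X_j^TEP_B^\perp\|\le C\tau\sqrt{\frac{m-K+\log p}n},\qquad\|\Pi_ME\|\le C\tau x,\qquad\|E^TE-\Sigma_E\|\le C\tau^2(x+x^2).$$

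*Proof.* For fixed unit vectors $u$ and $v$, the variable $u^TEv$ is $\tau/\sqrt n$-sub-Gaussian. The first bound follows by a union bound over $j$ and a $1/4$-net of the unit sphere of $\ker B$. The second uses nets in the column space of $M$ and in $\mathbb R^m$, both of dimension at most $m$. The third is [24, Remark 5.40]. ∎

## References

1. Barak, B., Kelner, J. and Steurer, D. (2014). Rounding sum-of-squares relaxations. *STOC*.
2. Bing, X., Cheng, W., Feng, H. and Ning, Y. (2024). Inference in high-dimensional multivariate response regression with hidden variables. *J. Amer. Statist. Assoc.* arXiv:2201.08003.
3. Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. *Ann. Statist.* arXiv:2003.13844.
4. Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*. arXiv:2005.08099.
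5. Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
6. Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.*
7. Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.
8. Davies, M. and Eldar, Y. (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*.
9. Demanet, L. and Hand, P. (2014). Scaling law for recovering the sparsest element in a subspace. *Inf. Inference*.
10. Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*
11. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
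12. Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.*
13. Hopkins, S., Schramm, T., Shi, J. and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*.
14. Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
15. Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
16. Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
17. Laha, N. and Mukherjee, R. (2021). On support recovery with sparse CCA: information theoretic and computational limits. arXiv:2108.06463.
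18. Leek, J. and Storey, J. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. *PLoS Genet.*
19. Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*
20. Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
21. McKennan, C. and Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. *Biometrika*.
22. Oliveira, R. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*.
23. Rosenbaum, M. and Tsybakov, A. (2013). Improved matrix uncertainty selector. *IMS Collections* 9.
24. Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge Univ. Press.
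25. Wang, J., Zhao, Q., Hastie, T. and Owen, A. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.*
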